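# The optimal exponent for approximating fixed-rank closures of covering problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bienstock and Zuckerberg showed that an $m\times n$ set-covering problem has a linear relaxation of size $O((m+n)^{d(q,\epsilon)})$ whose value, for every nonnegative cost vector, is at least $1-\epsilon$ times that of the rank-$q$ Chvátal-Gomory closure. We prove that the best possible exponent is $\Theta(1+q(1-\epsilon)/\epsilon)$, with absolute constants, for all $q\ge1$ and $0<\epsilon<1$. The upper bound rests on a loss that is linear in $q$, where the earlier analysis had an exponential one. The lower bound is unconditional and applies to every linear or semidefinite relaxation that does not depend on the costs. We also give a polynomial-time scheme, for fixed $q$ and $\epsilon$, when the rows are given implicitly, the coefficients are polynomially bounded integers, and the nearly tight rows can be listed in polynomial time.

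## 1 Introduction

We study the covering problem

$$\min\{c^Tx : Ax\ge b,\ x\in\{0,1\}^n\},\tag{1}$$

where $A$ is $m\times n$ and $A,b,c$ are nonnegative. We assume that $n\ge2$, that $b\neq0$, and that (1) is feasible. Let $\mathcal Z$ be its feasible set and $\mathcal R=\{x\in[0,1]^n:Ax\ge b\}$ its continuous relaxation. Let $K^q$ be the rank-$q$ Chvátal-Gomory closure of $\mathcal R$, and put $\tau^q(c)=\min\{c^Tx:x\in K^q\}$.

Call $S\subseteq\mathbb R^n$ a *$(q,\epsilon)$-relaxation* if $\mathcal Z\subseteq S$ and

$$c^Tx\ge(1-\epsilon)\tau^q(c)\qquad\text{for all }x\in S,\ c\in\mathbb R^n_+.$$

We say that $S$ has *semidefinite size* $r$ if it is the projection of a set described by linear equations and one linear matrix inequality of order $r$. A linear system with $r$ inequalities is the diagonal case.

For set covering ($A$ is 0/1 and $b$ is all ones), Bienstock and Zuckerberg [BZ06] constructed linear $(q,\epsilon)$-relaxations of size $O((m+n)^d)$, where $d=d(q,\epsilon)$. Our main result settles the order of this exponent.

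**Theorem 1.1** *There is an absolute constant $\gamma>0$ such that the following holds for every integer $q\ge1$ and every $0<\epsilon<1$. Let $\kappa=q(1-\epsilon)/\epsilon$.*

*(a) Every $m\times n$ set-covering problem has a $(q,\epsilon)$-relaxation that is the projection of a linear system with $O(n(mn)^{\lceil\kappa\rceil})$ variables and constraints. Its coefficients lie in $\{0,\pm1\}$, and it can be written down in $O(n(mn)^{\lceil\kappa\rceil})$ steps.*

*(b) There are set-covering problems with $n$ arbitrarily large and $m\le n$ for which every $(q,\epsilon)$-relaxation has semidefinite size at least $n^{\gamma(1+\kappa)}$.*

*Hence the infimum of the admissible exponents $d(q,\epsilon)$ lies between $\gamma(1+\kappa)$ and $2\kappa+3$, for linear and for semidefinite relaxations.*

The construction in [BZ06] has exponent $O(q^2/\epsilon^2)$. It imposes the valid inequalities of pitch at most $k$, using [BZ04], and shows that these approximate $K^q$ within a factor $(1+1/k)^q$. Simpler formulations for bounded pitch are due to Mastrolilli [M20], to Fiorini, Huynh and Weltge [FHW21], and to Bienstock and Zuckerberg [BZ18]. The last two have size $(mn)^{O(k)}$. Together with the analysis of [BZ06], they give the best previous exponent, $O(1+q/\ln\frac1{1-\epsilon})$.

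Part (a) uses the formulation of [FHW21] and replaces the factor $(1+1/k)^q$ by $1+q/k$. This lowers the order of the exponent as $\epsilon\to1$. For $\epsilon\le1/2$ the order remains $q/\epsilon$, and there the advance is part (b), which shows that the product of $q$ and $1/\epsilon$ cannot be avoided.

The closest lower bound that we know is Sinha's $n^{\Omega(1/\epsilon)}$ for linear approximations of the matching polytope [Si18]. As noted by Eisenbrand, Fiorini, Rohwedder and Wei [EFRW26], it applies to the first closure of a packing problem. It says nothing about growth in $q$. Pelleriti and Pokutta [PP26] prove exponential semidefinite lower bounds for approximating the integer optimum of vertex cover. Such bounds do not directly apply to a fixed closure, for which polynomial size suffices.

The upper bound extends to general coefficients. A *cover* of row $i$ is a set $C$ with $\sum_{j\notin C}a_{ij}<b_i$.

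**Theorem 1.2** *Suppose that the inclusion-minimal covers of the rows of $Ax\ge b$ are given, and that there are $\nu$ of them. For each integer $k\ge1$ one can write down, in $O(n(n\nu)^k)$ steps, a linear system of that size with coefficients in $\{0,\pm1\}$, whose projection $\mathcal L$ contains $\mathcal Z$ and satisfies*

$$\min\{c^Tx:x\in\mathcal L\cap\mathcal R\}\ \ge\ \frac{k}{k+q}\,\tau^q(c)\qquad\text{for all }q\ge0,\ c\in\mathbb R^n_+.$$

Section 5 has two further results. One is a lower bound in which $q$ and a sufficiently small $\epsilon$ may vary with $n$. The other is an algorithm for implicit systems with polynomially bounded integer coefficients and few nearly tight rows. It approximates the fixed-rank closures of the 2-edge-connected spanning subgraph problem in polynomial time, where [FHW21] obtained quasi-polynomial time.

### 1.1 Outline

Both halves of Theorem 1.1 reflect one principle: once the inequalities with right-hand side at most $k$ hold, a round of cuts is worth about one unit out of $k$.

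For (a), we show that after $t$ rounds the scaled point satisfies the valid inequalities with right-hand side up to $k+t$. The next round then costs only a factor $(k+t+1)/(k+t)$, and these factors telescope.

For (b), we encode an inconsistent system of $L$ parity equations in a set-covering problem. A relaxation of size $n^{o(L)}$ cannot raise the objective appreciably above a baseline of order $L$. Yet $q$ rounds of cuts raise it by order $q$, provided that $q\le L/4$ or $q\ge2L$. We then take $L$ proportional to $\kappa$.

### 1.2 Chvátal-Gomory cuts

We have $K^0=\mathcal R$, and $K^{t+1}$ consists of the $x\in K^t$ such that

$$a^Tx\ \ge\ \Big\lceil\min_{y\in K^t}a^Ty\Big\rceil\qquad\text{for all }a\in\mathbb Z^n.\tag{2}$$

Every $K^t$ contains $\mathcal Z$. A subset of $[0,1]^n$ is *monotone* if it is closed under increasing coordinates within $[0,1]$.

**Remark 1.3** *Each $K^t$ is monotone, and it suffices to take $a\ge0$ in (2).*

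Indeed, suppose that $K^t$ is monotone, and split $a=a^+-a^-$ into its positive and negative parts. The minimum of $a$ over $K^t$ equals that of $a^+$ minus $\sum_ja^-_j$. So the cut for $a$ follows from the cut for $a^+$ and the bounds $x_j\le1$. It follows that $K^{t+1}$ is monotone.

The next lemma adapts the averaging argument of [BZ06, Theorem 5.8].

**Lemma 1.4** *Let $\sigma_1,\dots,\sigma_p$ be affine functions with integer coefficients and constant terms. Let $1\le t\le p$, $s\ge0$ and $g\ge1$ be integers. Suppose that $\sum_{i\notin D}\sigma_i\ge g$ holds on $K^s$ whenever $D\subseteq[p]$ and $|D|<t$. Then $\sum_i\sigma_i\ge g+t-1$ holds on $K^{s+t-1}$.*

*Proof.* We show by induction on $j=0,\dots,t-1$ that $\sum_{i\notin D}\sigma_i\ge g+j$ on $K^{s+j}$ whenever $|D|<t-j$. The case $j=0$ is the hypothesis.

Let $|D|<t-j-1$ and $p'=p-|D|\ge2$. Adding the inequalities for the sets $D\cup\{l\}$, $l\notin D$, gives

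$$\sum_{i\notin D}\sigma_i\ \ge\ \frac{p'}{p'-1}(g+j)\ >\ g+j\qquad\text{on }K^{s+j}.$$

One more round raises the right-hand side to $g+j+1$. ∎

### 1.3 Terminology and simple facts

- $P^k$ is the set of $x\in[0,1]^n$ satisfying every inequality $a^Tx\ge\beta$ that is valid for $\mathcal Z$ and has $a\in\mathbb Z^n_+$ and $\beta\in\{1,\dots,k\}$. All these inequalities have pitch at most $k$ in the sense of [BZ04].
- For matrices, $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and $\|X\|$ is the Frobenius norm.
- For $T\subseteq[V]$ and $\xi\in\mathbb F_2^V$, let $\chi_T(\xi)=(-1)^{\sum_{v\in T}\xi_v}$. A real function on $\mathbb F_2^V$ has *degree* at most $h$ if it is a combination of the $\chi_T$ with $|T|\le h$.
- $\mathbb E$ denotes the uniform average.

The proof of Theorem 1.1 uses three published results.

**Theorem 1.5** [FHW21, Theorem 4] *Suppose that $\mathcal Z$ is defined by a monotone Boolean formula with at most $s$ leaves, where $s\ge2$. For each $k\ge1$ there is a linear system whose projection $\mathcal L$ satisfies $\mathcal Z\subseteq\mathcal L\subseteq P^k$. It has coefficients in $\{0,\pm1\}$, has $O(ns^k)$ variables, constraints and nonzeros, and can be written down in $O(ns^k)$ steps.*

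This is the $k$-th iterate of the operator of [FHW21], started from the cube, with Balas's formulation at each disjunction. One iteration uses $s$ copies of the previous system and $O(ns)$ further nonzeros.

**Theorem 1.6** [G01, Sc08] *There are absolute constants $\alpha>0$ and $\Delta,V_0\in\mathbb N$ with the following property. For every $V\ge V_0$ there is a system of $L=\Delta V$ equations over $\mathbb F_2$,*

$$\sum_{v\in T_i}\xi_v=\beta_i\qquad(T_i\subseteq[V],\ |T_i|=3,\ 1\le i\le L),\tag{3}$$

*such that, if $\operatorname{viol}(\xi)$ is the number of equations violated by $\xi$:*

*(i) $\operatorname{viol}(\xi)\ge L/4$ for all $\xi$;*

*(ii) some linear functional $\widetilde{\mathbb E}$ on the real functions on $\mathbb F_2^V$ has $\widetilde{\mathbb E}1=1$, $\widetilde{\mathbb E}\operatorname{viol}=0$, and $\widetilde{\mathbb E}p^2\ge0$ for all $p$ of degree at most $h=\lfloor\alpha V\rfloor$.*

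We take $V_0$ large enough that $h\ge2$ and $L>4$. Positivity implies $|\widetilde{\mathbb E}\chi_T|\le1$ for $|T|\le2h$, and we may set $\widetilde{\mathbb E}\chi_T=0$ for larger $T$. Expanding a function $f$ in the $\chi_T$ then gives

$$|\widetilde{\mathbb E}f|\le2^V\,\mathbb E|f|.\tag{4}$$

**Theorem 1.7** (Factorization theorem [GPT13]; for this form see [PP26, Theorem 2.4]) *Let $S$ have semidefinite size $r$. Let $y^z$ be points of $S$, and let $g_w$ be affine functions that are nonnegative on $S$. Then there are positive semidefinite matrices $P_w,Q_z$ of order $r+1$ with $g_w(y^z)=\langle P_w,Q_z\rangle$ for all $w,z$.*

## 2 Main result

We derive Theorems 1.1 and 1.2 from three lemmas, which are proved in Sections 3 and 4. The first sharpens [BZ06, Lemma 2.1], from which we take the idea of scaling and then truncating at one.

**Lemma 2.1** *Let $k\ge1$ and $\hat x\in P^k\cap\mathcal R$. For every $t\ge0$, the point $y^t$ defined by $y^t_j=\min\{1,(1+t/k)\hat x_j\}$ lies in $K^t$.*

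For the other two lemmas, fix a system (3) and an integer $\ell\ge1$. Put $F=\mathbb F_2^\ell$ and $M=2^\ell-1$. For $z\in F^V$ and $w\in(F\setminus\{0\})^V$, define

$$w\circ z=(w_v\cdot z_v)_{v\in[V]}\in\mathbb F_2^V,$$

where the dot is the inner product modulo 2. We say that a set $S$ *certifies* $\delta$ if there are points $y^z\in S$ and affine functions $f_w$ such that, for all $w$ and $z$,

$$f_w(y^z)=\operatorname{viol}(w\circ z),\qquad f_w\ge\delta\ \text{ on }S.$$

**Lemma 2.2** *In each of the following cases there is a set-covering problem with $L8^\ell\le n\le2L8^\ell$ all of whose $(q,\epsilon)$-relaxations certify $\delta$.*

*(I) $4q\le L\le q/(10\epsilon)$ and $\delta=1/2$. Here $m\le n$.*

*(II) $L\le(1-\epsilon)q/2$ and $\delta=1/q$. Here $m\le(\ell+1)^{3q}\,2^{L2^{9q}}$.*

*The conclusion about relaxations remains true if zero columns are appended.*

**Lemma 2.3** *If a set of semidefinite size $r$ certifies $\delta\in(0,1]$, then*

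$$r+1\ \ge\ \frac{\delta^2M^{\alpha V/2}}{4L^2\,8^V}.$$

*Proof of Theorem 1.2.* A 0/1 point belongs to $\mathcal Z$ exactly when its support meets every minimal cover. So $\mathcal Z$ is defined by a monotone formula with at most $n\nu$ leaves. Take $\mathcal L$ from Theorem 1.5. For $\hat x\in\mathcal L\cap\mathcal R$ and $c\ge0$, Lemma 2.1 gives

$$\tau^q(c)\le c^Ty^q\le(1+q/k)\,c^T\hat x.\qquad∎$$

*Proof of Theorem 1.1.* For set covering we have $\nu\le m$ and $P^k\subseteq\mathcal R$. With $k=\lceil\kappa\rceil$ we have $k/(k+q)\ge1-\epsilon$. Thus (a) follows from Theorem 1.2.

For (b), put $\kappa_0=320\Delta V_0$ and suppose first that $\kappa\ge\kappa_0$.

- If $\epsilon\le1/80$, let $L$ be the largest multiple of $\Delta$ not exceeding $q/(10\epsilon)$. Then $L\ge q/(20\epsilon)\ge4q$, so case (I) applies.
- If $\epsilon>1/80$, let $L$ be the largest multiple of $\Delta$ not exceeding $(1-\epsilon)q/2=\epsilon\kappa/2$. Then $L\ge\epsilon\kappa/4$, and case (II) applies.

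In both cases $V=L/\Delta\ge\kappa/(320\Delta)\ge V_0$.

Keep $q,\epsilon,V$ fixed and let $\ell$ grow. Then $n=\Theta(M^3)$, and $m\le n$ for large $\ell$. By Lemmas 2.2 and 2.3, every $(q,\epsilon)$-relaxation has size $\Omega(n^{\alpha V/6})$. This is at least $n^{\alpha V/7}$ for large $\ell$. Since $1+\kappa\le2\kappa$, any $\gamma\le\alpha/(4480\Delta)$ works in this range.

If $\kappa<\kappa_0$, take the single row $\sum_jx_j\ge1$. The coordinate functions are nonnegative on every $(q,\epsilon)$-relaxation, and the unit vectors belong to it. By Theorem 1.7, the identity matrix of order $n$ has rank at most $(r+1)^2$. Thus $r\ge n^{1/3}$ for large $n$, and it is enough to require also $\gamma\le1/(3+3\kappa_0)$. ∎

## 3 The gain from each round

*Proof of Lemma 2.1.* We use induction on $t$, starting from $y^0=\hat x\in K^0$. Suppose that $y^t\in K^t$. Then $y^{t+1}\in K^t$ by monotonicity. By Remark 1.3, it remains to check $a^Ty^{t+1}\ge\beta$, where $a\in\mathbb Z^n_+$ and $\beta=\lceil\min_{K^t}a^Tx\rceil$.

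Let $U=\{j:y_j^{t+1}=1\}$. Let $\bar a$ be $a$ with its entries in $U$ set to zero, and put $\bar\beta=\beta-\sum_{j\in U}a_j$. We need to show that

$$\frac{k+t+1}{k}\,\bar a^T\hat x\ \ge\ \bar\beta.\tag{5}$$

This is trivial if $\bar\beta\le0$. Since $K^t\subseteq[0,1]^n$, we have $\bar a^Tx>\bar\beta-1$ on $K^t$. Consequently $\bar a^Tx\ge\bar\beta$ is valid for $\mathcal Z$.

If $1\le\bar\beta\le k+t+1$, then $\hat x\in P^k$ gives $\bar a^T\hat x\ge\min\{\bar\beta,k\}$, which implies (5).

If $\bar\beta>k+t+1$, note that no coordinate of $y^t$ outside $U$ is truncated. Hence $\frac{k+t}{k}\bar a^T\hat x=\bar a^Ty^t>\bar\beta-1$. The left side of (5) therefore exceeds $(\bar\beta-1)(1+\frac1{k+t})\ge\bar\beta$. ∎

**Remark 3.1** The factor $1+q/k$ is best possible for $P^k\cap\mathcal R$. Fix $q\ge1$ and $0<\eta<1$, and impose $\sum_{j\in C}x_j\ge k+\eta$ for all $C$ of size $n-q+1$. One round raises these right-hand sides to $k+1$, so Lemma 1.4 gives $\sum_jx_j\ge k+q$ on $K^q$.

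The set $\mathcal Z$ consists of the 0/1 points with at least $k+q$ ones. So each inequality defining $P^k$ has more than $n-k-q$ nonzero coefficients. For large $n$, the point with all entries $(k+\eta)/(n-q+1)$ thus lies in $P^k\cap\mathcal R$. Its coordinate sum tends to $k+\eta$.

*Proof of Lemma 2.2.* A *label* is a pair $(i,u)$ with $i\in[L]$ and $u\in F^{T_i}$. Both constructions have a variable $x_{i,u}$ for each of the $L8^\ell$ labels. For $z\in F^V$, set $y^z_{i,u}=1$ if $u=z|_{T_i}$, and $y^z_{i,u}=0$ otherwise.

Given $w$, call $(i,u)$ *good* if $\sum_{v\in T_i}w_v\cdot u_v=\beta_i$, and *bad* otherwise. Thus $y^z$ uses exactly $\operatorname{viol}(w\circ z)$ bad labels. The rows will not depend on $w$; only the costs will. Appended zero columns receive cost zero and play no role.

**Case (I).** Add a variable $x_{v,a}$ for each $v\in[V]$ and $a\in F\setminus\{0\}$. Set $y^z_{v,a}=1$ if $a\cdot z_v=0$, and $y^z_{v,a}=0$ otherwise. The rows are

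$$s_i(x):=\sum_ux_{i,u}-1\ \ge0\qquad(i\in[L]),$$

$$s_{i,v,a}(x):=x_{v,a}+\sum_{u:\,a\cdot u_v=1}x_{i,u}-1\ \ge0\qquad(i\in[L],\ v\in T_i,\ a\ne0).$$

There are $n=L8^\ell+VM$ columns and $m=L+3LM\le n$ rows. Every $y^z$ satisfies every row with equality.

Fix $w$, regard $\beta_i$ as an integer in $\{0,1\}$, and define

$$\sigma_i(x)=\sum_{u:\,(i,u)\text{ bad}}x_{i,u}+\beta_is_i(x)+\sum_{v\in T_i}s_{i,v,w_v}(x).$$

This function is nonnegative on $\mathcal R$. By the definition of a bad label, every $x_{i,u}$ has an even coefficient in it. The other variables that occur are the $x_{v,w_v}$ with $v\in T_i$, each with coefficient 1. The constant term is $-\beta_i-3$.

Let $D\subseteq[L]$ with $|D|<q\le L/4$. By Theorem 1.6(i), the equations outside $D$ are inconsistent. So there is a set $U\subseteq[L]\setminus D$ such that $\sum_{i\in U}\beta_i$ is odd and every $v$ lies in an even number of the sets $T_i$, $i\in U$. In particular $3|U|$ is even.

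It follows that $\sum_{i\in U}\sigma_i$ has even coefficients and an odd constant term. Halving the valid inequality $\sum_{i\in U}\sigma_i\ge0$ and rounding shows that $\sum_{i\in U}\sigma_i\ge1$ on $K^1$. Hence $\sum_{i\notin D}\sigma_i\ge1$ on $K^1$, and Lemma 1.4 yields

$$f_w:=\sum_{i=1}^L\sigma_i\ \ge\ q\qquad\text{on }K^q.$$

We have $f_w(y^z)=\operatorname{viol}(w\circ z)$. Write $f_w(x)=c^Tx-W$, where $c\ge0$ and $W=\sum_i(\beta_i+3)\le4L$. Then $\tau^q(c)\ge W+q$. On any $(q,\epsilon)$-relaxation,

$$f_w\ \ge\ (1-\epsilon)(W+q)-W\ \ge\ q-5\epsilon L\ \ge\ q/2\ \ge\ 1/2.$$

**Case (II).** Here the labels are the only columns. The rows test the consistency of short lists of labels on a few bit positions, much as in reductions for parameterized set cover [KLM19, Lin19].

For $J\subseteq[\ell]$, call $(i,u)$ and $(i,u')$ *$J$-equivalent* if $u_v$ and $u'_v$ agree in the positions $J$ for all $v\in T_i$. Include the row $\sum_{j\in C}x_j\ge1$ for each set $C$ of labels such that

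- $C$ is a union of $J$-equivalence classes for some $J$ with $|J|\le3q$, and
- $C$ meets the support of every $y^z$.

There are at most $(\ell+1)^{3q}$ choices of $J$, each with at most $L2^{9q}$ classes. This gives the bound on $m$. By construction, every $y^z$ is feasible.

Fix $w$. We claim that for every set $D_0$ of fewer than $q$ good labels, some row avoids $D_0$.

The labels in $D_0$ involve fewer than $3q$ elements of $F$. Any $p\ge1$ distinct binary strings can be distinguished using at most $p-1$ positions. So some $J$ with $|J|\le3q$ distinguishes all these elements. Let $C$ be the set of labels that are not $J$-equivalent to a member of $D_0$.

Suppose that $C$ misses the support of some $y^z$. Then, for every $i$, some $(i,u^i)\in D_0$ is $J$-equivalent to $(i,z|_{T_i})$. If $v\in T_i\cap T_{i'}$, both $u^i_v$ and $u^{i'}_v$ agree with $z_v$ on $J$, so they are equal. The $u^i$ are therefore restrictions of a single $z'\in F^V$. They are all good, so $w\circ z'$ solves (3), a contradiction. Thus $C$ is a row, which proves the claim.

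Let $c$ equal 1 on good labels and $q$ on bad labels. Apply Lemma 1.4 with $s=0$, $g=1$ and $t=q$ to the following list of functions: the variable $x_j$ for each good label $j$, and $q$ copies of $\sum_{j\text{ bad}}x_j$. Deleting fewer than $q$ of these leaves at least one copy, so the claim supplies the hypothesis. We obtain $\tau^q(c)\ge q$.

Now $q\ge2L$, and $c^Ty^z=L+(q-1)\operatorname{viol}(w\circ z)$. Put $f_w(x)=(c^Tx-L)/(q-1)$. On any $(q,\epsilon)$-relaxation, $c^Tx\ge(1-\epsilon)q\ge2L$, and so $f_w\ge1/q$. ∎

## 4 Proof of Lemma 2.3

We follow the strategy of Lee, Raghavendra and Steurer [LRS15]: approximate a semidefinite factorization by a sum of low-degree squares, and apply $\widetilde{\mathbb E}$. The inner-product encoding was used for linear programs in [KMR17]. Recent exponential semidefinite bounds [KL26, O26, PP26] have the same outline, and [KL26, PP26] obtain matrix square roots with small high-degree part by smoothing. We claim no novelty for this method. We give a direct proof of the version we need, which has explicit dependence on both $M$ and $\delta$.

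Put $\Lambda=\sqrt M\ge1$.

**Lemma 4.1** *Let $Q$ map $F^V$ to the positive semidefinite matrices of order $r$. For each $w\in(F\setminus\{0\})^V$ there is a positive semidefinite matrix $\Gamma^w$, with $r\times r$ blocks $\Gamma^w_{T,T'}$ indexed by $T,T'\subseteq[V]$, such that*

$$\mathbb E[Q(z)\mid w\circ z=\xi]=\sum_{T,T'}\Lambda^{-(|T|+|T'|)/2}\chi_T(\xi)\chi_{T'}(\xi)\,\Gamma^w_{T,T'}\qquad(\xi\in\mathbb F_2^V),\tag{6}$$

$$\mathbb E_w\|\Gamma^w\|^2\le\mathbb E_z\|Q(z)\|^2.\tag{7}$$

*Proof.* First let $V=1$, and write $\widehat Q(a)=\mathbb E_z(-1)^{a\cdot z}Q(z)$. Fix $w\ne0$. Let $B_0,B_1$ be the positive semidefinite square roots of the conditional means of $Q$ given $w\cdot z=0$ and $w\cdot z=1$. Set

$$X=\frac{B_0+B_1}2,\qquad Y=\frac{B_0-B_1}2,\qquad\Gamma^w=\begin{pmatrix}X\\\sqrt\Lambda\,Y\end{pmatrix}\begin{pmatrix}X\\\sqrt\Lambda\,Y\end{pmatrix}^{T}.$$

The right side of (6) is $(X+(-1)^\xi Y)^2=B_\xi^2$, as required. Moreover,

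$$\widehat Q(0)=X^2+Y^2,\qquad\widehat Q(w)=XY+YX.$$

Since $X\succeq0$, we have $\operatorname{tr}(XYXY)=\|X^{1/2}YX^{1/2}\|^2\ge0$. Therefore

$$\|\widehat Q(w)\|^2=2\operatorname{tr}(X^2Y^2)+2\operatorname{tr}(XYXY)\ \ge\ 2\operatorname{tr}(X^2Y^2).$$

Next, take an orthonormal basis in which $Y$ is diagonal. Since $X\pm Y\succeq0$, we have $X_{jj}\ge|Y_{jj}|$. The diagonal entries of $XY+YX$ alone then give

$$\|\widehat Q(w)\|^2\ \ge\ 4\sum_jX_{jj}^2Y_{jj}^2\ \ge\ 4\operatorname{tr}Y^4.$$

The matrices $\Gamma^w$ and $X^2+\Lambda Y^2$ have the same nonzero eigenvalues. Hence

$$\begin{aligned}\|\Gamma^w\|^2-\|\widehat Q(0)\|^2&=2(\Lambda-1)\operatorname{tr}(X^2Y^2)+(\Lambda^2-1)\operatorname{tr}Y^4\\&\le\Big(\Lambda-1+\frac{\Lambda^2-1}4\Big)\|\widehat Q(w)\|^2\ \le\ M\|\widehat Q(w)\|^2.\end{aligned}$$

Averaging over the $M$ nonzero vectors $w$ gives $\mathbb E_w\|\Gamma^w\|^2\le\sum_{a\in F}\|\widehat Q(a)\|^2$. By Parseval's identity, this is (7).

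For $V>1$, write $w=(w',w_V)$. For each value of $z_V$, apply the lemma with $V-1$ coordinates to $Q(\cdot,z_V)$, obtaining matrices $\Gamma^{w'}(z_V)$. Then, for each $w'$, apply the case $V=1$ to the map $z_V\mapsto\Gamma^{w'}(z_V)$. The two instances of (6) compose, because the right side of (6) is linear in $\Gamma$. The two instances of (7) compose by averaging. ∎

*Proof of Lemma 2.3.* By Theorem 1.7, there are positive semidefinite matrices of order $r+1$ with

$$\langle P_w,Q_z\rangle=\operatorname{viol}(w\circ z)-\delta\ \in\ (0,L].$$

After restricting to the range of $\mathbb E_wP_w$ and changing basis, we may assume that $\mathbb E_wP_w=I$. Then

$$\mathbb E_w\operatorname{tr}P_w\le r+1,\qquad\|Q_z\|\le\operatorname{tr}Q_z=\mathbb E_w\langle P_w,Q_z\rangle\le L.$$

Apply Lemma 4.1 to $z\mapsto Q_z$. By (7), $\mathbb E_w\|\Gamma^w\|\le L$. The Cauchy-Schwarz inequality gives $\mathbb E_w\sqrt{\operatorname{tr}P_w\cdot\|\Gamma^w\|}\le\sqrt{(r+1)L}$. So we can fix $w$ with

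$$\operatorname{tr}P_w\cdot\|\Gamma^w\|\le(r+1)L.$$

Factor $\Gamma^w$ so that $\Gamma^w_{T,T'}=G_TG_{T'}^T$, and define

$$H(\xi)=\sum_T\Lambda^{-|T|/2}\chi_T(\xi)\,P_w^{1/2}G_T.$$

By (6), $\|H(\xi)\|^2=\operatorname{viol}(\xi)-\delta$. Write $H=H_0+H_1$, where $H_0$ consists of the terms with $|T|\le h$. Orthogonality of the $\chi_T$ gives $\mathbb E\|H_0\|^2\le\mathbb E\|H\|^2\le L$, and

$$\eta:=\mathbb E\|H_1\|^2=\sum_{|T|>h}\Lambda^{-|T|}\langle P_w,\Gamma^w_{T,T}\rangle\ \le\ 2^V\Lambda^{-(h+1)}(r+1)L.$$

The function $\|H_0\|^2$ is a sum of squares of functions of degree at most $h$, so $\widetilde{\mathbb E}\|H_0\|^2\ge0$. On the other hand, $\widetilde{\mathbb E}\|H\|^2=-\delta$. Since $\|H\|^2-\|H_0\|^2=\langle H_1,H+H_0\rangle$, inequality (4) and Cauchy-Schwarz give

$$\delta\ \le\ 2^V\,\mathbb E\,|\langle H_1,H+H_0\rangle|\ \le\ 2^{V+1}\sqrt{\eta L}.$$

Thus $\delta^2\le4\cdot8^VL^2(r+1)\Lambda^{-(h+1)}$. Finally, $\Lambda^{h+1}\ge M^{\alpha V/2}$. ∎

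## 5 Related results

The estimates above are explicit enough to let $q$ and $\epsilon$ depend on $n$.

**Theorem 5.1** *There are absolute positive constants $\epsilon_0,\gamma_0,C$ with the following property. For every $q\ge1$, $0<\epsilon\le\epsilon_0$ and $n\ge Cq/\epsilon$, there is a set-covering problem with $n$ columns and at most $n$ rows for which every $(q,\epsilon)$-relaxation has semidefinite size at least*

$$(\epsilon n/q)^{\gamma_0q/\epsilon}.$$

*Proof.* Take $\epsilon_0=\min\{1/80,\,1/(20\Delta V_0)\}$. Let $L=\Delta V$ be the largest multiple of $\Delta$ not exceeding $q/(10\epsilon)$. Then $L\ge q/(20\epsilon)$, so $V\ge V_0$ and case (I) of Lemma 2.2 applies.

Choose $\ell$ maximal with $2L8^\ell\le n$, and append zero columns to reach $n$ columns. For $C$ large, we have $\ell\ge1$ and $M\ge\frac14(\epsilon n/q)^{1/3}$. Also $16L^28^V\le C_1^V$ for an absolute constant $C_1$. Lemma 2.3 gives

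$$r+1\ \ge\ (2^\alpha C_1)^{-V}(\epsilon n/q)^{\alpha V/6}.$$

If $C$ is large enough, then $r\ge(\epsilon n/q)^{\alpha V/7}$. Take $\gamma_0=\alpha/(140\Delta)$. ∎

We return to upper bounds. Theorem 1.2 requires a list of all minimal covers. For optimizing a given cost vector, it is enough to see the rows that are nearly tight at the current point. Carr, Fleischer, Leung and Phillips [CFLP00] used nearly minimum cuts in a similar way to handle knapsack-cover inequalities.

**Theorem 5.2** *Fix $k\ge1$. Suppose that (1) has integer data with $0\le a_{ij}\le b_i\le B$ and $b_i\ge1$. Suppose that its rows are available through an oracle which, given a rational $x\in[0,1]^n$,*

- *returns a violated row if $x\notin\mathcal R$, and*
- *otherwise lists the rows with $\sum_ja_{ij}x_j<(k+1)b_i$, of which there are at most $\mu$.*

*Given $c\in\mathbb Z^n_+$, one can find a point $\hat x\in P^k\cap\mathcal R$ and an integer $v$ such that, for every $q\ge0$,*

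$$\frac k{k+q}\,\tau^q(c)\ \le\ c^T\hat x\ \le\ v\ \le\ \min_{x\in\mathcal Z}c^Tx.$$

*The running time and the number of oracle calls are polynomial in $n$, $B$, $\mu$ and the encoding length of $c$.*

*Proof.* For $x\in\mathcal R$, let $\mathcal Z_x\supseteq\mathcal Z$ be the set of 0/1 solutions of the listed rows. We claim that if $x$ violates one of the inequalities $a^Ty\ge\beta$ defining $P^k$, then that inequality is valid for $\mathcal Z_x$.

Let $N$ be the support of $a$. Then $\sum_{j\in N}x_j<k$. Take a 0/1 point $y$ with $a^Ty<\beta$, and raise its coordinates outside $N$ to one. The resulting point is not in $\mathcal Z$, so it violates some row $i$. Therefore $\sum_{j\notin N}a_{ij}<b_i$, and

$$\sum_ja_{ij}x_j<b_i+kb_i.$$

So row $i$ is listed, and $y$ violates it. This proves the claim.

Each row is computed by a monotone formula of size $(nB)^{O(1)}$: feed $a_{ij}$ copies of the $j$-th variable into a sorting network of logarithmic depth [AKS83]. Applying Theorem 1.5 to $\mathcal Z_x$ therefore gives a system of polynomial size, with projection $\mathcal L_x\supseteq\mathcal Z$. (If no row is listed, take the cube.)

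Test a point $x$ as follows. If $x\notin\mathcal R$, return a violated row or bound. If $x\in\mathcal R\setminus\mathcal L_x$, return a separating inequality obtained from a basic Farkas certificate. Otherwise accept $x$. By the claim, accepted points lie in $P^k\cap\mathcal R$. Every returned inequality is valid for $\mathcal Z$, and its encoding length is bounded by a polynomial in $n,B,\mu$, independently of $x$.

Let $\mathcal P\supseteq\mathcal Z$ be the polytope defined by all the inequalities that the test can return. Every point of $\mathcal P$ is accepted. For an integer $v$, run the ellipsoid algorithm for nonemptiness [GLS88, Theorem 6.4.1] on $\mathcal P\cap\{x:c^Tx\le v\}$, using the test for separation. Stop if a point with $c^Tx\le v$ is accepted. Until then, all answers are correct for this polytope. So in polynomial time we either find an accepted point of cost at most $v$, or conclude that every point of $\mathcal Z$ costs more than $v$.

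The second outcome holds for $v=-1$. The all-ones point gives the first for $v=\sum_jc_j$. Bisection finds $v$ with the first outcome at $v$ and the second at $v-1$. Since $c$ is integral, $v\le\min_{\mathcal Z}c^Tx$. The remaining inequality follows from Lemma 2.1. ∎

**Corollary 5.3** *Fix $q\ge1$ and $0<\epsilon<1$. Let $G$ be an undirected graph with nonnegative integer costs $c_e$ and integer capacities $1\le u_e\le B$. Suppose that (1) requires the chosen edges to have capacity at least $B$ across every cut, and is feasible. Then a number between $(1-\epsilon)\tau^q(c)$ and the integer optimum can be computed in time polynomial in $B$ and the input length.*

*Proof.* Take $k=\lceil q(1-\epsilon)/\epsilon\rceil$, and give each edge $e$ the weight $u_ex_e$. A minimum cut computation finds a violated row if there is one. Otherwise, every row to be listed is a cut of weight at most $k+1$ times the minimum. For fixed $k$ there are polynomially many such cuts, and they can be enumerated in polynomial time [NNI97]. ∎

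The case $B=2$, $u_e=1$ is the 2-edge-connected spanning subgraph problem. Unlike the quasi-polynomial result of [FHW21], the corollary provides an algorithm and not a single formulation for all costs.

Two questions remain. Theorem 1.1 determines the exponent only up to a constant factor, and we do not know the leading constant. Also, part (b) concerns relaxations that are fixed before the costs are known. It leaves open whether an algorithm that uses $c$ can achieve an exponent $o(q/\epsilon)$ as $\epsilon\to0$.

## References

[AKS83] M. Ajtai, J. Komlós and E. Szemerédi, Sorting in $c\log n$ parallel steps, *Combinatorica* **3** (1983), 1–19.

[BZ04] D. Bienstock and M. Zuckerberg, Subset algebra lift operators for 0-1 integer programming, *SIAM J. Optimization* **15** (2004), 63–95.

[BZ06] D. Bienstock and M. Zuckerberg, Approximate fixed-rank closures of covering problems, *Mathematical Programming* **105** (2006), 9–27. Numbering follows CORC Report 2003-01.

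[BZ18] D. Bienstock and M. Zuckerberg, Simpler derivation of bounded pitch inequalities for set covering, and minimum knapsack sets, arXiv:1806.07435 (2018).

[CFLP00] R. Carr, L. Fleischer, V. Leung and C. Phillips, Strengthening integrality gaps for capacitated network design and covering problems, *SODA* (2000).

[EFRW26] F. Eisenbrand, S. Fiorini, L. Rohwedder and J. Wei, Polyhedral extended formulations that approximate the Gomory closure for packing problems, arXiv:2607.09222 (2026).

[FHW21] S. Fiorini, T. Huynh and S. Weltge, Strengthening convex relaxations of 0/1-sets using Boolean formulas, *Mathematical Programming* **190** (2021). Numbering follows arXiv:1711.01358.

[G01] D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, *Theoretical Computer Science* **259** (2001), 613–622.

[GLS88] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer (1988).

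[GPT13] J. Gouveia, P. Parrilo and R. Thomas, Lifts of convex sets and cone factorizations, *Mathematics of Operations Research* **38** (2013), 248–264.

[KL26] P. Kothari and A. Lin, Exponential lower bounds on semidefinite programming relaxations for CSPs, arXiv:2612.02300 (2026).

[KLM19] Karthik C. S., B. Laekhanukit and P. Manurangsi, On the parameterized complexity of approximating dominating set, *J. ACM* **66** (2019).

[KMR17] P. Kothari, R. Meka and P. Raghavendra, Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, *STOC* (2017).

[Lin19] B. Lin, A simple gap-producing reduction for the parameterized set cover problem, *ICALP* (2019).

[LRS15] J. Lee, P. Raghavendra and D. Steurer, Lower bounds on the size of semidefinite programming relaxations, *STOC* (2015).

[M20] M. Mastrolilli, High degree sum of squares proofs, Bienstock-Zuckerberg hierarchy, and Chvátal-Gomory cuts, *SIAM J. Optimization* **30** (2020).

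[NNI97] H. Nagamochi, K. Nishimura and T. Ibaraki, Computing all small cuts in an undirected network, *SIAM J. Discrete Mathematics* **10** (1997), 469–481.

[O26] OpenAI, Exponential PSD rank of positively shifted matching matrices, preprint, github.com/openai/math (2026).

[PP26] N. Pelleriti and S. Pokutta, Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578 (2026).

[Sc08] G. Schoenebeck, Linear level Lasserre lower bounds for certain $k$-CSPs, *FOCS* (2008).

[Si18] M. Sinha, Lower bounds for approximating the matching polytope, *SODA* (2018).
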